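# Proxy Causal Models for Counterfactual Independence: Completeness and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram implies equalities and independences among counterfactuals from different hypothetical worlds. The counterfactual graph of Shpitser and Pearl is a sound tool for reading them off, and it has been conjectured to be complete. We settle this conjecture for finite domains and arbitrary unobserved confounding. First, we replace the class of all structural causal models by one graph-constrained proxy family, and use it to prove that counterfactual probabilities factor uniquely into primes. Second, we locate the exact threshold for the conjecture. For statements about $w$ worlds over variables with $k$ values, comparing counterfactual graphs is complete when $w<k$ and incomplete when $w=k$. When $w>k$, even equality of two counterfactual probabilities is coNP-complete. Third, we give an algorithm that is sound and complete for all finite domains, and show that counterfactual conditional independence is $\Pi_2^p$-complete under randomized reductions, already for binary variables and seven worlds. Unless the polynomial hierarchy collapses, no efficient test applied to each instantiation of the variables can be complete.

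## 1 Introduction

Many causal arguments depend on an independence between events that cannot be observed together. Mediation analysis separates the mediator under control from the outcome under treatment. Attribution relates what happened to a patient to what would have happened without the drug. Which statements of this kind follow from a given causal diagram?

Counterfactuals form the third layer of the causal hierarchy induced by a structural causal model (SCM) (Pearl, 2009; Bareinboim et al., 2022). On the first layer, the question is answered by d-separation, which is efficient and is complete for every choice of finite domains (Meek, 1995). Single-world intervention graphs cover one hypothetical world at a time (Richardson & Robins, 2013). Across worlds, the twin network (Balke & Pearl, 1994) is incomplete, because two of its nodes may be the same random variable.

Shpitser & Pearl (2007; 2008) addressed this by merging nodes under a given instantiation of the variables. The result is the *counterfactual graph*. Shpitser, Richardson & Robins (2022) record the conjecture that this procedure is complete for equalities between probabilities of counterfactual events. They note that it would then also decide counterfactual independence, through a possibly exponential number of such equalities. More recently, Correa & Bareinboim (2025) gave an efficient d-separation test for counterfactual variables. That test does not use the values of the conditioning variables, and its completeness must be read with the domains left free (Example 1).

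Our question concerns the layer 3 equality constraints that Xia, Pan & Bareinboim (2022) defined for counterfactual identification. They replace the unknown SCM by a proxy with one independent source per bidirected clique. The proxy satisfies the diagram's counterfactual constraints and is expressive enough to stand in for any SCM, so a question about all SCMs can be answered by maximizing and minimizing over proxies. They do not ask how to decide which constraints hold. We study that question with a similarly constrained proxy whose parameters are free polynomial coordinates. The question then becomes a factorization problem. Our contributions are:

1. We characterize all multiplicative identities and all conditional independences among counterfactuals, for any diagram and any finite domains (Thm. 2, Corol. 1).
2. We prove the conjecture when every variable has more values than there are worlds (Thm. 3), and show that this threshold is exact (Thm. 4).
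3. We give a complete algorithm for all finite domains (Thm. 5) and a matching lower bound under randomized reductions (Thm. 6).

Proofs are in Appendix A. Appendix B credits the earlier results and techniques on which they build.

**Preliminaries.** A causal diagram $\mathcal G$ is an acyclic graph on variables $\mathbf V$ with directed and bidirected edges. Each $V$ has parents $\mathbf{Pa}_V$ and a prescribed finite domain $\mathcal D_V$ with at least two values. An SCM in $\Omega(\mathcal G)$ has one independent source $U_{\mathbf C}$ for each maximal bidirected clique $\mathbf C$. Each $V$ is a measurable function of its parents and of the sources whose cliques contain it. The diagram is *Markovian* if it has no bidirected edges.

Fixing the sources turns the mechanism of $V$ into a *table* $r_V:\mathcal D_{\mathbf{Pa}_V}\to\mathcal D_V$. Let $\mathcal R_V$ be the set of such tables. A *profile* is an element $r$ of $\mathcal R=\prod_V\mathcal R_V$, and each SCM induces a distribution $P$ on profiles.

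A *world* is an intervention $\mathbf x$, possibly the empty one. Every counterfactual $V_{\mathbf x}$ is a function of the profile. An *event* is a subset $E\subseteq\mathcal R$, and $\operatorname{supp}(E)$ is the set of variables on whose tables its indicator depends. A *conjunction* is a finite set of equations $V_{\mathbf x}=v$. We use the same symbol for the event it defines.

Two sets of variables are *separated* if they are disjoint and no bidirected edge joins them. Separated sets share no source, so

$$P(E\cap F)=P(E)P(F)\quad\text{whenever }\operatorname{supp}(E)\text{ and }\operatorname{supp}(F)\text{ are separated.}\tag{1}$$

**Definition 1 (Implied Constraints).** $\mathcal G$ *implies* a statement if it holds in every SCM of $\Omega(\mathcal G)$. We consider two kinds of statement.

- A *product identity* has the form $\prod_iP(E_i)=\prod_jP(F_j)$.
- An *independence* has the form $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C,\gamma$, where $\mathbf A,\mathbf B,\mathbf C$ are tuples of counterfactuals and $\gamma$ is an event. It asserts that $\mathbf A$ and $\mathbf B$ are independent given $\gamma\cap\{\mathbf C=\mathbf c\}$, for every $\mathbf c$ that gives this event positive probability. ■

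An equality $P(\alpha\mid\gamma)=P(\beta\mid\delta)$ becomes a product identity after clearing denominators. Def. 1 therefore covers the layer 3 equality constraints of Xia et al. (2022).

## 2 Proxy Models for Counterfactual Constraints

We first choose coordinates. Fix a reference table $o_V\in\mathcal R_V$ for each $V$. A *pattern* $\rho$ assigns a non-reference table $\rho_V$ to each $V$ in a set $\operatorname{dom}\rho$. Let $\chi_\rho(r)$ indicate that $r$ agrees with $\rho$. These functions, including $\chi_\emptyset=1$, form a basis of the real functions on $\mathcal R$.

A pattern is *connected* if its domain is nonempty and connected by bidirected edges. Introduce an indeterminate $q_\pi$ for each connected pattern $\pi$. For an event with $\mathbb 1_E=\sum_\rho c_\rho\chi_\rho$, set

$$p_E=\sum_\rho c_\rho\prod_{\pi\text{ a connected component of }\rho}q_\pi .$$

By Eq. 1, $P(E)$ is the value of $p_E$ at $q_\pi=P(\chi_\pi=1)$. The following proxy has one parameter for each of these coordinates.

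**Definition 2 ($\mathcal G$-Proxy).** For each connected pattern $\pi$, choose a rooted spanning tree of bidirected edges on $\operatorname{dom}\pi$. Attach a new independent fair sign to each edge of this tree. Let $s_{\pi,V}$ be the product of the signs on the tree edges at $V$. Given all signs, draw the tables independently, with $r_V$ distributed as

$$\operatorname{Unif}(\mathcal R_V)+\sum_{\pi:\,V\in\operatorname{dom}\pi}a_{\pi,V}\,s_{\pi,V}\,(\delta_{\pi_V}-\delta_{o_V}).\tag{2}$$

Here $\delta$ denotes a point mass, and $a_{\pi,V}$ equals $\theta_\pi$ at the root and $\varepsilon$ elsewhere. The parameters range over $\theta_\pi\in[-\varepsilon,\varepsilon]$, with $\varepsilon>0$ small enough that all weights in Eq. 2 are positive. ■

**Theorem 1 (SCM–Proxy Equivalence).** Let $\Delta$ be a polynomial in probabilities of events. The following are equivalent:

1. $\mathcal G$ implies $\Delta=0$.
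2. The maximum and the minimum of $\Delta$ over the $\mathcal G$-proxy are both zero.
3. Replacing each $P(E)$ in $\Delta$ by $p_E$ gives the zero polynomial. ■

The proof uses only Eq. 1 and the proxy, under which every profile has positive probability. All our results therefore hold unchanged for strictly positive SCMs. They also hold if bidirected edges are read as arbitrary dependence between error terms, subject to Eq. 1.

By Thm. 1, a product identity is an equation in a polynomial ring. We next identify the irreducible factors.

**Definition 3 (Prime Event).** An event $E\notin\{\emptyset,\mathcal R\}$ is *prime* if it is not the intersection of two events, both different from $\mathcal R$, with separated supports. ■

**Theorem 2 (Unique Counterfactual Factorization).** Every nonempty event $E$ is the intersection of a unique set $\Pi(E)$ of primes with pairwise separated supports. For nonempty events, $\mathcal G$ implies $\prod_iP(E_i)=\prod_jP(F_j)$ if and only if the multisets $\sum_i\Pi(E_i)$ and $\sum_j\Pi(F_j)$ are equal. ■

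In words, every multiplicative constraint comes from repeated use of Eq. 1. Empty events cause no difficulty, since a product vanishes on the proxy exactly when one of its events is empty.

**Corollary 1 (Independence Criterion).** Let $\gamma$ be a nonempty event. $\mathcal G$ implies $\mathbf A\perp\!\!\!\perp\mathbf B\mid\gamma$ if and only if there are separated sets $\mathbf S,\mathbf T$ such that:

- $\gamma=E\cap F$ with $\operatorname{supp}(E)\subseteq\mathbf S$ and $\operatorname{supp}(F)\subseteq\mathbf T$;
- on $\gamma$, $\mathbf A$ is a function of $r_{\mathbf S}$ and $\mathbf B$ is a function of $r_{\mathbf T}$. ■

We call such a pair a *split*. Primes and splits are defined through sets of profiles, which can be very large. The next section determines when they are visible in a graph.

## 3 Completeness of Counterfactual Graphs

We name the nodes of the counterfactual graph by expressions. A *term of sort $V$* is either a constant in $\mathcal D_V$ or an expression $f_V(t_1,\dots,t_d)$ with one argument of each parent's sort. It is evaluated at a profile $r$ by reading $f_V$ as $r_V$. Let $\operatorname{var}(t)$ be the set of $V$ such that $f_V$ occurs in $t$. Repeated subterms are stored once.

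> **Algorithm 1: Merge** (after Shpitser & Pearl, 2007)
>
> **Input:** a conjunction $\gamma$ and a list of worlds that includes its worlds.
>
> For each $V$ in topological order:
>
> 1. For each world $\mathbf x$, let $V^\circ_{\mathbf x}$ be the constant that $\mathbf x$ assigns to $V$, if there is one. Otherwise let $V^\circ_{\mathbf x}=f_V(\overline{W_{\mathbf x}}:W\in\mathbf{Pa}_V)$.
> 2. Rewrite each equation $V_{\mathbf x}=v$ of $\gamma$ as $V^\circ_{\mathbf x}=v$. Report **conflict** if this equates two different constants or gives one term two values.
> 3. Let the *reduct* $\overline{V_{\mathbf x}}$ be the value given to the term $V^\circ_{\mathbf x}$, if there is one, and $V^\circ_{\mathbf x}$ otherwise.
>
> **Output:** the reducts, and the set $\overline\gamma$ of rewritten equations whose left side is not a constant.

Two copies of $V$ are thus merged when their corresponding parents are already merged or have the same known value.

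Call two terms *linked* if their variable sets are not separated. The *blocks* of $\overline\gamma$ are the connected components of its equations under linking of left sides. Tuples $\mathbf A$ and $\mathbf B$ are *connected given $\gamma$* if there is a sequence $t_0,\dots,t_m$, with $m\ge1$ and consecutive terms linked, in which $t_0$ is the reduct of a member of $\mathbf A$, $t_m$ is the reduct of a member of $\mathbf B$, and the other terms are left sides of $\overline\gamma$.

These are the usual graphical notions. Draw each non-constant term as a node, with arrows from its non-constant arguments and from its sources. This is the counterfactual graph, with each arrow out of an observed or intervened node replaced by the known value. The left sides are the observed nodes, and linked terms are those with a common ancestor. Connection is therefore d-connection given the observed nodes.

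A value $\mathbf c^*$ of $\mathbf C$ is *generic* if it is chosen as follows after running Merge on $\gamma$. A member whose reduct is a constant gets that constant. The other members get values not named in the statement, with equal values for equal reducts and different values for different reducts of the same sort.

**Theorem 3 (Completeness).** Suppose $|\mathcal D_V|>w$ for every $V$.

(a) A conjunction $\gamma$ with at most $w$ worlds is empty if and only if Merge reports a conflict. Otherwise its primes are the events defined by its blocks.

(b) Consider a product identity between conflict-free conjunctions, each with at most $w$ worlds. $\mathcal G$ implies it if and only if its two sides have the same blocks, compared as sets of equations and counted with multiplicity.

(c) Let $\mathbf A,\mathbf B,\mathbf C$ and a conflict-free conjunction $\gamma$ mention at most $w$ worlds in total, and let $\mathbf c^*$ be generic. $\mathcal G$ implies $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C,\gamma$ if and only if $\mathbf A$ and $\mathbf B$ are not connected given $\gamma\cap\{\mathbf C=\mathbf c^*\}$. ■

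All three tests take polynomial time. The conjecture was stated informally. Part (b) proves it in the following precise form: two probabilities are always equal only when their merged graphs coincide. It also extends this to conditional probabilities. Part (c) shows that one instantiation can replace the exponential enumeration. For statements about two worlds, three values per variable suffice.

The hypothesis on the domains is sharp.

**Theorem 4 (Exact Threshold).** Fix $k\ge2$ and $w\ge1$, and let every variable have $k$ values. Consider deciding whether $\mathcal G$ implies $P(\alpha)=P(\beta)$, for conjunctions that mention at most $w$ worlds in total.

(a) If $w<k$, the equality is implied exactly when both conjunctions have a conflict, or neither does and $\overline\alpha=\overline\beta$.

(b) If $w=k$, that test is incomplete, but polynomially many calls to Merge decide the problem.

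(c) If $w>k$, the problem is coNP-complete, even for Markovian diagrams of in-degree two. ■

## 4 Counterfactual Independence over Arbitrary Domains

One might hope that small domains matter only for particular values, and not for independences that must hold at all values. A three-variable chain shows otherwise.

**Example 1.** Let $\mathcal G$ be $X\to Z\to Y$ with all variables binary. Then $\mathcal G$ implies

$$Y_{X=0}\perp\!\!\!\perp Y_{X=1}\;\mid\;Z_{X=0},\,Z_{X=1},\,Y_{Z=0},\,Y .$$

If $Z_{X=x}=0$ for some $x$, then $Y_{X=x}=Y_{Z=0}$ is fixed by the conditioning. Otherwise $Z=1$ whichever value $X$ takes, and $Y_{X=0}=Y$ is fixed.

Now give $X$ a third value. Take $X=2$, $Z=\mathbb 1[X\ne2]$ and $Y=Z\wedge U$, where $U$ is a fair bit. All conditioning variables are constant and $Y_{X=0}=Y_{X=1}=U$, so the independence fails. The two settings have the same instantiations and the same counterfactual graphs. No sound test based on those graphs alone can certify the independence. ■

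A complete procedure must find the primes in another way. Say that $\mathbf S$ *detaches* from a set $E$ of tuples if $(r_{\mathbf S},r'_{\mathbf S^c})\in E$ for all $r,r'\in E$.

> **Algorithm 2: Factor**
>
> **Input:** a nonempty event $E$, given as a conjunction, over $V_1,\dots,V_n$.
>
> 1. Find a profile $e\in E$. Start with no classes.
> 2. For $i=1,\dots,n$, let $E^i=\{r_{\le i}:(r_{\le i},e_{>i})\in E\}$. Keep the classes that detach from $E^i$. Unite the remaining classes and $V_i$ into one class.
> 3. Delete the variables outside $\operatorname{supp}(E)$. Unite classes joined by a bidirected edge until no such pair remains.
> 4. For each nonempty class $\mathbf S$, output $\{r:(r_{\mathbf S},e_{\mathbf S^c})\in E\}$.

**Theorem 5 (Soundness and Completeness).** For every diagram and all finite domains, Alg. 2 outputs $\Pi(E)$. When events are given as conjunctions, deciding whether a product identity is implied is in $\mathrm{P}^{\mathrm{NP}}$, and deciding whether an independence is implied is in $\Pi_2^p$. ■

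**Theorem 6 (Hardness).** Fix $k\ge2$ and let every variable have $k$ values. Deciding whether $\mathcal G$ implies $A\perp\!\!\!\perp B\mid\mathbf C$ is coNP-hard under deterministic reductions. It is $\Pi_2^p$-hard under randomized polynomial-time reductions with one-sided, exponentially small error. Both claims hold for Markovian diagrams of in-degree two, single factual variables $A$ and $B$, and $k^2+k+1$ worlds. ■

**Corollary 2 (No Efficient Test per Instantiation).** Unless the polynomial hierarchy collapses, there is no polynomial-time test such that an independence among binary counterfactuals is implied exactly when every instantiation of its variables passes the test. ■

For binary variables, then, no efficiently computable merging rule can repair the counterfactual graph, under the same assumption.

## 5 Conclusions

We used a graph-constrained proxy to turn counterfactual constraints into polynomial identities (Thm. 1), and showed that the multiplicative ones are governed by unique factorization (Thm. 2). Counterfactual graphs display this factorization when variables have more values than the statement has worlds, and can fail as soon as the two numbers are equal (Thms. 3, 4). For arbitrary finite domains, counterfactual independence lies at the second level of the polynomial hierarchy (Thms. 5, 6). Our $\Pi_2^p$ lower bound uses a randomized reduction, and we do not know whether it can be made deterministic.

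## A Proofs

### A.1 Proof of Theorem 1

Statement 3 implies statement 1, because in every SCM the probabilities $P(E)$ are the values of the $p_E$ at a common point.

Statement 1 implies statement 2, because the proxy lies in $\Omega(\mathcal G)$. Indeed, each sign can be stored in a source whose clique contains its edge. The randomness used to draw $r_V$ can be stored in any source whose clique contains $V$.

For the last implication, we compute the proxy's coordinates. Let $\pi$ be a connected pattern with domain $\mathbf W$. Multiply the weights that Eq. 2 gives to $\pi_V$ over $V\in\mathbf W$, and expand. In each summand, every $V$ selects either the uniform weight or a connected pattern $\rho$ with $\rho_V=\pi_V$.

Suppose the variables selecting $\rho$ form a nonempty proper subset of $\operatorname{dom}\rho$. Then some edge of the tree of $\rho$ has exactly one endpoint among them. Its sign occurs once, so the summand has mean zero. If instead all of $\operatorname{dom}\rho$ selects $\rho$, every sign of that tree occurs twice. Hence

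$$q_\pi=\sum_{\{\mathbf W_1,\dots,\mathbf W_j\}}\;\prod_{i=1}^j\varepsilon^{|\mathbf W_i|-1}\theta_{\pi|\mathbf W_i}\prod_{V\in\mathbf W\setminus\bigcup_i\mathbf W_i}\frac1{|\mathcal R_V|},$$

where the sum is over families of disjoint connected subsets of $\mathbf W$.

Thus $q_\pi$ equals $\varepsilon^{|\mathbf W|-1}\theta_\pi$ plus a polynomial in the parameters of smaller patterns. The map $\theta\mapsto q$ has a triangular Jacobian with nonzero diagonal, so its image contains an open set. A polynomial that vanishes on an open set is zero. Statement 2 therefore implies statement 3. □

### A.2 Proof of Theorem 2 and Corollary 1

Write $q(r)$ for the point with coordinates $q_\pi=\chi_\pi(r)$. By construction, $p_E(q(r))=\mathbb 1_E(r)$.

**Lemma 1.** If $E$ is prime, then $p_E$ is irreducible over $\mathbb R$. Different primes have non-proportional polynomials.

*Proof.* Evaluation at the points $q(r)$ gives the second claim, and shows that $p_E$ is not constant.

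Suppose $p_E=gh$ with $g$ and $h$ non-constant. Since $p_E$ has degree at most one in each indeterminate, $g$ and $h$ use disjoint sets of indeterminates. So the product of any monomial of $g$ with any monomial of $h$ occurs in $p_E$.

The patterns within one monomial of $p_E$ have pairwise separated domains. Let $\mathbf S$ and $\mathbf T$ be the unions of the domains of the patterns occurring in $g$ and in $h$. It follows that $\mathbf S$ and $\mathbf T$ are separated.

The events $E'=\{r:g(q(r))\ne0\}$ and $E''=\{r:h(q(r))\ne0\}$ are supported in $\mathbf S$ and $\mathbf T$, and $E=E'\cap E''$. By primality, one of them is $\mathcal R$, say $E'$. Fix $r_{\mathbf T}$ so that $h(q(r))\neq0$. Then $g(q(r))h(q(r))=1$ for every $r_{\mathbf S}$, so $r\mapsto g(q(r))$ is constant.

But different monomials of $g$ evaluate to different basis functions $\chi_\rho$. Hence $g$ is a constant polynomial, a contradiction. □

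*Proof of Theorem 2.* Take $\Pi(\mathcal R)=\emptyset$. If a nonempty $E\ne\mathcal R$ is not prime, write $E=E'\cap E''$ as in Def. 3. The two supports are nonempty and partition $\operatorname{supp}(E)$. Induction on the size of the support gives a factorization into primes with pairwise separated supports.

For any such factorization, Eq. 1 and Thm. 1 show that $p_E$ is the product of the polynomials of its primes. Both remaining claims now follow from Lemma 1, Thm. 1, and unique factorization in $\mathbb R[q]$. □

*Proof of Corollary 1.* Suppose there is a split. Within $\gamma$, the conditions $\mathbf A=\mathbf a$ and $\mathbf B=\mathbf b$ can be written as events supported in $\mathbf S$ and $\mathbf T$. Eq. 1 then gives the independence.

Conversely, suppose the independence is implied. Let $\mathbf a$ and $\mathbf b$ range over the values attained on $\gamma$. Put $\gamma_{\mathbf a}=\gamma\cap\{\mathbf A=\mathbf a\}$, $\gamma_{\mathbf b}=\gamma\cap\{\mathbf B=\mathbf b\}$ and $\gamma_{\mathbf{ab}}=\gamma_{\mathbf a}\cap\gamma_{\mathbf b}$. Then $\mathcal G$ implies $P(\gamma_{\mathbf{ab}})P(\gamma)=P(\gamma_{\mathbf a})P(\gamma_{\mathbf b})$. The right side is positive on the proxy, so $\gamma_{\mathbf{ab}}\ne\emptyset$. By Thm. 2,

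$$\Pi(\gamma_{\mathbf{ab}})+\Pi(\gamma)=\Pi(\gamma_{\mathbf a})+\Pi(\gamma_{\mathbf b}).\tag{3}$$

Let $L_{\mathbf a}=\Pi(\gamma)\setminus\Pi(\gamma_{\mathbf a})$ be the lost primes and $N_{\mathbf a}=\Pi(\gamma_{\mathbf a})\setminus\Pi(\gamma)$ the new ones. Define $L_{\mathbf b}$ and $N_{\mathbf b}$ likewise.

By Eq. 3, every prime of $\gamma$ lies in $\Pi(\gamma_{\mathbf a})$ or $\Pi(\gamma_{\mathbf b})$, so $L_{\mathbf a}\cap L_{\mathbf b}=\emptyset$. A prime outside $\Pi(\gamma)$ occurs at most once on the left of Eq. 3. So $N_{\mathbf a}$ and $N_{\mathbf b}$ are disjoint subsets of $\Pi(\gamma_{\mathbf{ab}})$.

Thus a member of $L_{\mathbf a}\cup N_{\mathbf a}$ and a member of $L_{\mathbf b}\cup N_{\mathbf b}$ are always different primes of one event, given by this table:

| | $L_{\mathbf b}$ | $N_{\mathbf b}$ |
|---|---|---|
| $L_{\mathbf a}$ | $\gamma$ | $\gamma_{\mathbf b}$ |
| $N_{\mathbf a}$ | $\gamma_{\mathbf a}$ | $\gamma_{\mathbf{ab}}$ |

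Their supports are therefore separated.

Let $\mathbf S$ be the union of the supports of the primes in all the sets $L_{\mathbf a}\cup N_{\mathbf a}$. Let $\mathbf T$ be the union of the supports of the primes in all the $N_{\mathbf b}$, and of the primes of $\gamma$ that lie in no $L_{\mathbf a}$. A prime of this last kind belongs to $\Pi(\gamma)$ and to every $\Pi(\gamma_{\mathbf a})$, so its support is also separated from $\mathbf S$.

Hence $\mathbf S$ and $\mathbf T$ are separated, and each prime of $\gamma$ is supported in one of them. Finally, a profile in $\gamma$ has $\mathbf A=\mathbf a$ exactly when it lies in every member of $N_{\mathbf a}$. This depends only on $r_{\mathbf S}$. The same argument applies to $\mathbf B$ and $\mathbf T$. □

### A.3 Proof of Theorem 3

We first record the soundness of Merge, in a form that allows constants to be renamed.

**Lemma 2.** If Merge reports a conflict, then $\gamma$ is empty. Otherwise, let $\sigma$ be a sort-preserving map on constants that fixes those used in the worlds. Then $\sigma\gamma$ and $\sigma\overline\gamma$ define the same event, and on it $V_{\mathbf x}=\sigma\overline{V_{\mathbf x}}$.

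*Proof.* Use induction in topological order. Suppose a profile satisfies the equations of all sorts before $V$, in either form. By the inductive hypothesis for the parents, $V_{\mathbf x}=\sigma V^\circ_{\mathbf x}$ at this profile. So the two forms of the equations of sort $V$ are equivalent there. When they hold, $\sigma V^\circ_{\mathbf x}=\sigma\overline{V_{\mathbf x}}$.

With $\sigma$ the identity, the same induction shows that the equations at the first conflict cannot all hold. □

For the next two lemmas, fix a conflict-free $\gamma$, a list of at most $w$ worlds including its own, and a subset $\beta\subseteq\overline\gamma$. Let $\mathcal O_V$ be the set of reducts of sort $V$, and let $\mathcal O=\bigcup_V\mathcal O_V$. The *nodes* are the non-constant members of $\mathcal O$ and the left sides of $\beta$. Alg. 1 gives the following facts directly.

- $|\mathcal O_V|\le w$.
- All arguments of nodes, and all right sides, lie in $\mathcal O$.
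- No left side lies in $\mathcal O$. In particular, no left side is a proper subterm of another.
- Every left side is *thin*: it has at most one distinct subterm of each sort, counting constants. This holds because it is built within one world.

A *labeling* $\nu$ consists of injections $\mathcal O_V\to\mathcal D_V$ that fix the constants. For each node $t=f_V(t_1,\dots,t_d)$, it *prescribes* the table entry $r_V(\nu t_1,\dots,\nu t_d)$. The prescribed value is $\nu t$ if $t\in\mathcal O$, and is $v$ if $t=v$ is an equation of $\beta$.

**Lemma 3.** If $|\mathcal D_V|\ge|\mathcal O_V|$ for all $V$, a labeling exists. Different nodes prescribe different entries. Every profile with the prescribed entries evaluates each $t\in\mathcal O$ to $\nu t$ and satisfies $\beta$.

*Proof.* The first claim is a count, the second follows from injectivity, and the third follows by induction on terms. □

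Now assume $|\mathcal D_V|>w$ for all $V$. Fix a labeling $\nu$ and a spare value $\bot_V\notin\nu(\mathcal O_V)$ for each $V$. Let $r^0$ have the prescribed entries, and the value $\bot_V$ in every other entry of the table of $V$.

For a non-constant $s\in\mathcal O$, change the label of $s$ to the spare value. This gives another labeling. Let $r^s$ have its prescribed entries, again with $\bot_V$ elsewhere. By Lemma 3, both $r^0$ and $r^s$ satisfy $\beta$.

Spare values propagate. A table of $r^0$ returns its spare value whenever some argument is spare. A table of $r^s$ does so whenever some argument whose sort differs from that of $s$ is spare.

**Lemma 4.**

(i) $\operatorname{supp}(\beta)$ is the union of $\operatorname{var}(t)$ over the left sides $t$ of $\beta$.

(ii) Let $t$ be a node with $\operatorname{var}(t)\not\subseteq\mathbf S$. Suppose that $t\in\mathcal O$ or that the sort of $t$ lies in $\mathbf S$. Then, for some $s$, the term $t$ takes its spare value at $(r^0_{\mathbf S},r^s_{\mathbf S^c})$.

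(iii) If $\mathbf S$ detaches from $\beta$, then each left side of $\beta$ has all its variables in $\mathbf S$ or none.

(iv) A thin non-constant term that takes a single value on $\beta$ has a left side of $\beta$ as a subterm, possibly itself.

*Proof.* (i) No other table is read by the equations. Let $V\in\operatorname{var}(t)$ for a left side $t$, and replace $r^0_V$ by the constant table $\bot_V$. The spare value propagates to $t$, so the equation for $t$ fails.

(ii) Let $s$ be an outermost non-constant subterm of $t$ whose sort $W$ is not in $\mathbf S$. The hypothesis ensures that $s\in\mathcal O$. The profiles $r^0$ and $r^s$ have the same tables at all proper ancestors of $W$. The mixed profile takes the table of $W$ from $r^s$, so it evaluates $s$ to $\bot_W$.

If $s=t$, we are done. Otherwise $s$ is an argument of a subterm whose table comes from $r^0$, and that subterm takes its spare value. Its sort, and the sorts of the subterms enclosing it, are proper descendants of $W$. So the spare value propagates to $t$, whichever of the two profiles supplies each later table.

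(iii) The complement of $\mathbf S$ also detaches, so we may assume that the sort of the left side $t$ lies in $\mathbf S$. If $\operatorname{var}(t)\not\subseteq\mathbf S$, then (ii) mixes two profiles of $\beta$ into one that violates $\beta$.

(iv) Suppose $s$ is thin and non-constant, and contains no left side of $\beta$. If $s\in\mathcal O$, it takes different values at $r^0$ and $r^s$.

Otherwise, add the proper subterms of $s$ to $\mathcal O$. The enlarged set is closed under taking arguments and contains no left side of $\beta$. By thinness, it has at most $w+1$ members of each sort. So Lemma 3 applies to it. Since $s$ is not a node, the entry read at the root of $s$ is not prescribed. We may fill it with any value and still satisfy $\beta$. □

*Proof of Theorem 3(a).* Lemmas 2 and 3 give the first claim. Different blocks have separated supports, so by Thm. 2 it remains to show that each block $\beta$ is prime. It is nonempty, and it differs from $\mathcal R$ by Lemma 4(i).

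Suppose $\beta=E\cap F$, where $E$ and $F$ have nonempty separated supports $\mathbf S$ and $\mathbf T$. These partition $\operatorname{supp}(\beta)$, and $\mathbf S$ detaches. By Lemma 4(i) and (iii), each left side has its variables within $\mathbf S$ or within $\mathbf T$, and both cases occur. No link joins the two groups. This contradicts the definition of a block. □

*Proof of Theorem 3(b).* By (a) and Thm. 2, it suffices to show that two blocks $\beta,\beta'$ defining the same event have the same equations.

Let $s$ be a left side of $\beta'$. It takes a single value on $\beta$, so by Lemma 4(iv) it contains a left side $t$ of $\beta$. Likewise $t$ contains a left side of $\beta'$. No left side of $\beta'$ is a proper subterm of another, so $s=t$. The right sides agree because the event is nonempty. Thus $\beta'\subseteq\beta$, and equality follows by symmetry. □

*Proof of Theorem 3(c).* Run Merge on $\gamma$ with all the worlds of the statement. The constants among the reducts are exactly those named in the statement. So $\mathbf c^*=\nu(\overline{\mathbf C})$ for some labeling $\nu$. By Lemmas 2 and 3, the conjunction $\gamma^*=\gamma\cap\{\mathbf C=\mathbf c^*\}$ is nonempty, and hence conflict-free.

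Suppose the independence is implied. By Corol. 1, $\gamma^*$ has a split $(\mathbf S,\mathbf T)$, and both sets detach from $\gamma^*$. Apply Lemma 4 with $\beta=\overline{\gamma^*}$. By (i) and (iii), each left side has its variables within $\mathbf S$ or within $\mathbf T$.

Let $t$ be the reduct, under $\gamma^*$, of a member of $\mathbf A$. If $\operatorname{var}(t)\not\subseteq\mathbf S$, then (ii) gives a profile of $\gamma^*$ that agrees with $r^0$ on $\mathbf S$ but gives $t$ a different value. This contradicts the split. So the reducts of $\mathbf A$ have their variables in $\mathbf S$. Likewise, those of $\mathbf B$ have their variables in $\mathbf T$. No sequence of links can join them.

Conversely, suppose $\mathbf A$ and $\mathbf B$ are not connected given $\gamma^*$. Let $\mathbf S$ consist of the variables in the reducts of $\mathbf A$ and in the left sides reachable from them by links. Let $\mathbf T$ consist of the variables in the reducts of $\mathbf B$ and in the other left sides. These two sets are separated.

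Take any $\mathbf c$ for which $\gamma\cap\{\mathbf C=\mathbf c\}$ contains a profile $r$. Define $\sigma(\nu t)=t(r)$ for each reduct $t$ under $\gamma$, and let $\sigma$ fix all other values. This is well defined because $\nu$ is injective. The map $\sigma$ fixes the constants named in the statement and sends $\mathbf c^*$ to $\mathbf c$.

By Lemma 2, the event $\gamma\cap\{\mathbf C=\mathbf c\}$ is defined by $\sigma\overline{\gamma^*}$. On it, $\mathbf A$ and $\mathbf B$ equal the $\sigma$-images of their reducts under $\gamma^*$. Renaming constants does not change the variables of a term. So $(\mathbf S,\mathbf T)$ is a split for every such $\mathbf c$, and Corol. 1 gives the independence. □

### A.4 Proof of Theorem 4

Take the domains to be $\{0,\dots,k-1\}$. Part (a) follows from Thm. 3.

For the other parts, note that $P(\alpha)=P(\beta)$ is implied exactly when $\alpha$ and $\beta$ are the same event. This is because every point mass on $\mathcal R$ is induced by an SCM in $\Omega(\mathcal G)$.

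**(b)** In the diagram $X\to Y$, let $\alpha$ consist of $Y=1$ and the equations $Y_{X=x}=0$ for $x=0,\dots,k-2$. Let $\beta$ add the equation $X=k-1$. These conjunctions mention $k$ worlds and define the same event. Yet $f_X=k-1$ belongs to $\overline\beta$ and not to $\overline\alpha$.

With at most $k$ worlds, Lemmas 2 and 3 show that Merge still decides emptiness. The event $\alpha$ is contained in $\beta$ exactly when $\alpha\cap\{V_{\mathbf x}=v'\}$ is empty for each equation $V_{\mathbf x}=v$ of $\beta$ and each $v'\ne v$. Testing both inclusions takes polynomially many calls.

**(c)** A profile lying in exactly one of the two events certifies a negative answer. Only polynomially many of its entries are read, so the problem is in coNP.

For hardness, we reduce from coloring a graph with $\binom{k+1}{2}\ge3$ colors, which is NP-complete. Identify the colors with the pairs $i<j$ in $\{0,\dots,k\}$. Take two roots $Q_1,Q_2$, and $k+1$ worlds $\omega_0,\dots,\omega_k$ that assign them different pairs of values.

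For each vertex $u$, add a variable $X^u$ with parents $Q_1,Q_2$. For each edge $uv$ and color $ij$, add a variable $Y^{uv,ij}$ with parents $X^u,X^v$. Let $\alpha$ require each $Y^{uv,ij}$ to be $0$ in world $\omega_i$ and $1$ in world $\omega_j$.

The maps $i\mapsto X^u_{\omega_i}$ can be chosen freely. Given these maps, $\alpha$ can be satisfied exactly when no two adjacent vertices have maps that collide on the same pair $ij$. Every map from $k+1$ worlds to $k$ values has a collision. For each pair, some map collides only on that pair. Hence $\alpha$ is nonempty exactly when the graph is colorable.

Taking $\beta$ to be a contradictory conjunction in world $\omega_0$ completes the reduction. □

### A.5 Proof of Theorem 5

The sets that detach from a nonempty set of tuples are closed under complement. They are also closed under intersection, as one sees by mixing twice. So they form a Boolean algebra. We claim that after round $i$ of step 2, the classes are the atoms of this algebra for $E^i$.

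Suppose $\mathbf S$ detaches from $E^i$ and $V_i\notin\mathbf S$. Then $E^i=F\times F'$, where $F$ is the projection onto $\mathbf S$. Fixing the table of $V_i$ to $e_{V_i}$ gives $E^{i-1}=F\times F''$ with $F''$ nonempty. So a subset of $\mathbf S$ detaches from $E^i$, or from $E^{i-1}$, exactly when it detaches from $F$.

It follows that the atoms for $E^i$ that omit $V_i$ are exactly the atoms for $E^{i-1}$ that detach from $E^i$. The remaining variables form the atom containing $V_i$. This proves the claim by induction.

Now $E$ is the product of its projections onto its atoms, and each variable outside $\operatorname{supp}(E)$ is an atom by itself. So the events output in step 4 have separated supports, and their intersection is $E$.

If one of them were not prime, its support would divide into two nonempty separated sets that detach from $E$. Both would be unions of atoms, contrary to step 3. The output is therefore $\Pi(E)$.

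For the complexity bounds, represent a profile by a list of entries and a default value for the rest. A conjunction reads only polynomially many entries. Hence each of the following has a polynomial-size certificate:

- nonemptiness of a conjunction;
- failure of a set to detach from $E^i$;
- membership of a variable in $\operatorname{supp}(E)$;
- inequality of two events output by step 4.

An NP oracle also finds $e$ by prefix search. With Thm. 2, this decides product identities in $\mathrm P^{\mathrm{NP}}$. An independence asserts one product identity for each $(\mathbf a,\mathbf b,\mathbf c)$, so deciding it is in $\mathrm{coNP}^{\mathrm{NP}}=\Pi_2^p$. □

### A.6 Proof of Theorem 6 and Corollary 2

Let $\Phi(z,x)$ be a Boolean circuit with $z\in\{0,1\}^p$ and $x\in\{0,1\}^N$, where $N\ge2$. Put $E_z=\{x:\Phi(z,x)=1\}$.

- $\Phi$ is *cut* if, for every $z$, the set $E_z$ is a Cartesian product across some bipartition of the coordinates that separates $1$ from $N$.
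- $\Phi$ is *tied* if, for some $z$, the set $E_z$ consists of exactly the two constant vectors $\mathbf 0$ and $\mathbf 1$.

**Lemma 5.** From $\Phi$ one can construct, in polynomial time, an instance of the form in Thm. 6. Its independence is implied if $\Phi$ is cut, and is not implied if $\Phi$ is tied.

*Proof.* **The circuit.** Write $\Phi$ with two-input NAND gates. Introduce roots $Z_1,\dots,Z_p,X_1,\dots,X_N$ and one variable for each gate. Insert a *buffer* variable on every wire, so that the parents of each gate are its own first and second buffers. Nonzero values are read as true.

List the following *requirements*.

- For each pair of values $(u,v)$, take the world that sets all first buffers to $u$ and all second buffers to $v$. In it, every gate should equal the NAND of $u$ and $v$.
- For each value $u$, take the world that sets all circuit inputs and gates to $u$. In it, every buffer should equal $u$.
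- Last, in the empty world, the output gate should equal $1$.

These use $k^2+k+1$ worlds. Write the requirements as $W^j_{\omega_j}=v_j$ for $j=1,\dots,m$, with $\omega_m$ empty. Together they say that all gate and buffer tables are the intended ones and that the circuit accepts.

**The guards.** We may condition only on variables, so we add a chain that breaks whenever a requirement fails. Add roots $H^0,\dots,H^{m-1}$, and put $H^m=X_1$. For each $j$, add variables $K^j,L^j,M^j$ with edges

$$W^j\to K^j,\qquad H^{j-1}\to L^j\leftarrow K^j\to M^j\leftarrow H^j .$$

Let $A=H^0$ and $B=X_N$. Let $\mathbf C$ consist of $Z_1,\dots,Z_p$ and, for each $j$, the counterfactuals

$$W^j_{\omega_j},\qquad L^j_{\omega_j},\qquad M^j_{\omega_j},\qquad r_{K^j}(v)\ \text{ for all }v\ne v_j .$$

The entry $r_{K^j}(v)$ is the value of $K^j$ in any listed world that sets $W^j$ to $v$. Such a world exists, since $W^j$ is a gate or a buffer. So no new worlds are needed.

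Fix an attainable value $\mathbf c$, and let $c_j$ be the value it gives to $W^j_{\omega_j}$. On $\{\mathbf C=\mathbf c\}$, the conditions on $L^j$ and $M^j$ specify the values of

$$r_{L^j}\big(H^{j-1},r_{K^j}(c_j)\big)\quad\text{and}\quad r_{M^j}\big(r_{K^j}(c_j),H^j\big).\tag{4}$$

**Some requirement fails.** Suppose $c_j\ne v_j$. Then $r_{K^j}(c_j)$ is fixed by $\mathbf c$ and may be replaced by a constant in Eq. 4. Let

$$\mathbf S=\{H^0,\dots,H^{j-1},L^j\}\cup\{K^i,L^i,M^i:i<j\}.$$

Every condition now involves only tables in $\mathbf S$ or only tables outside it. So $(\mathbf S,\mathbf S^c)$ is a split.

**All requirements hold.** The event $\{\mathbf C=\mathbf c\}$ now fixes the gate and buffer tables. It also fixes the $Z_i$, with truth values $z$, say. It requires the truth values of the $X_i$ to lie in $E_z$. Its remaining conditions involve only the guard variables and $X_1$.

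If $\Phi$ is cut, take a bipartition for $E_z$, and let $\mathbf T$ consist of the $X_i$ on the side of coordinate $N$. Then $(\mathbf T^c,\mathbf T)$ is a split. Together with the previous case, Corol. 1 shows that the independence is implied.

If $\Phi$ is tied at $z$, consider the following SCM. Set the $Z_i$ to $z$, and use the intended gate and buffer tables. Let each $L^j$ and $M^j$ output $1$ if its parents are equal and $0$ otherwise. Let the $X_i$, the roots $H^0,\dots,H^{m-1}$, and the entries $r_{K^j}(v_j)$ be independent fair bits. Set the other entries of each $r_{K^j}$ to $0$.

Condition on all requirements holding and all equality tests succeeding. This is one value of $\mathbf C$, and it occurs exactly when all the fair bits coincide. Given it, $A=B$ is a fair bit, so the independence fails. □

*Proof of Theorem 6.* For coNP-hardness, take a formula $\varphi(z)$ and let $N=2$. Let $E_z=\{00,11\}$ if $\varphi(z)$ holds, and $E_z=\{0,1\}^2$ otherwise. This circuit is cut if $\varphi$ is unsatisfiable, and tied otherwise. Apply Lemma 5.

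For the second claim, we reduce from the truth of $\forall z\,\exists y\,\psi(z,y)$, where $z\in\{0,1\}^p$ and $y\in\{0,1\}^\ell$. This problem is $\Pi_2^p$-complete (Stockmeyer, 1976).

We use the isolation lemma (Valiant & Vazirani, 1986) in its standard form. Choose $d$ uniformly from $\{2,\dots,\ell+1\}$, and then a uniformly random affine map $h:\mathbb F_2^\ell\to\mathbb F_2^d$. For any nonempty subset of $\{0,1\}^\ell$, the probability that exactly one of its elements satisfies $h(y)=0$ is at least $1/(8\ell)$.

For $y\in\{0,1\}^\ell$, define

$$e_y=(1,\;y_1,1-y_1,\;\dots,\;y_\ell,1-y_\ell,\;0).$$

Given $z$ and $h$, let

$$F_{z,h}=\{\mathbf 0,\mathbf 1\}\cup\{e_y,\ \mathbf 1-e_y:\ \psi(z,y)\text{ holds and }h(y)=0\}.$$

Membership in $F_{z,h}$ is decided by a polynomial-size circuit, since $y$ can be read from the vector. If no $y$ qualifies, then $F_{z,h}=\{\mathbf 0,\mathbf 1\}$.

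If exactly one $y$ qualifies, then $F_{z,h}$ is the set of vectors that are constant on the ones of $e_y$ and constant on its zeros. This is a Cartesian product that separates the first coordinate from the last.

For an error parameter $\lambda\geq1$, draw $J=8\ell(p+\lambda)$ independent maps $h_1,\dots,h_J$. Arrange the coordinates of $x$ in $J$ segments of length $2\ell+2$, identifying the last coordinate of each segment with the first of the next. Let $\Phi(z,x)=1$ when segment $i$ lies in $F_{z,h_i}$ for every $i$.

If the sentence is false, some $z$ has no witness $y$. For that $z$ we have $E_z=\{\mathbf 0,\mathbf 1\}$, so $\Phi$ is tied, whatever maps were drawn.

Suppose the sentence is true. For a given $z$, the probability that no $h_i$ isolates a witness is at most $(1-1/(8\ell))^J\le e^{-(p+\lambda)}$. By a union bound, with probability at least $1-2^{-\lambda}$, every $z$ has an isolating map.

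In that case, fix $z$ and take the bipartition of an isolating segment. Put all earlier segments on the side of its first coordinate, and all later segments on the other side. This shows that $\Phi$ is cut. Lemma 5 completes the reduction. □

*Proof of Corollary 2.* Such a test would put the independence problem in coNP, with a failing instantiation as the certificate of a negative answer. Take $\lambda$ larger than the input length in the reduction above. By a union bound, one choice of random bits is then correct for all inputs of that length. Using it as advice gives $\mathrm{NP}\subseteq\Pi_2^p\subseteq\mathrm{coNP}/\mathrm{poly}$. By Yap (1983), this collapses the polynomial hierarchy to its third level. □

## B Connection to Related Works

**Graphs for counterfactuals.** The merging rule and its soundness are due to Shpitser & Pearl (2007; 2008). When $\gamma$ is absent and the domains are left free, Thm. 3(c) corresponds to the criterion of Correa & Bareinboim (2025). Thm. 3 adds equalities between events, independence in a specified context, and an explicit domain size. Thms. 4–6 treat the domains below that size.

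**Proxy models.** The strategy of deciding a property of all SCMs on a graph-constrained family also appears in Xia et al. (2022), whose use of one source per maximal bidirected clique we follow. Connected patterns extend the Möbius parameters of Drton & Richardson (2008). That these parameters fill an open set also follows from the dimension theorem of Evans (2018). Def. 2 gives a direct construction.

**Independence under all product measures.** For Markovian diagrams, Corol. 1 is in substance the fundamental theorem of finite factored sets (Garrabrant, 2021). Miklau & Suciu (2007) proved a closely related criterion for database queries. Both argue by factoring polynomials, and we borrow that idea. Thm. 2 extends it to overlapping confounders, where the tables need not fall into independent groups with unrestricted laws.

**Rewriting and decomposition.** Merge is a form of congruence closure (Nelson & Oppen, 1980). Over unbounded domains, uniqueness of reduced ground systems is classical (Snyder, 1993). Lemma 4 obtains uniqueness and primality with a single spare value. Splitting a formula into variable-disjoint conjuncts by entailment tests, as in step 2 of Alg. 2, is studied by Konev et al. (2010) and Emelyanov & Ponomaryov (2015).

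**Complexity.** Halpern (2000) showed that satisfiability of Boolean combinations of counterfactual statements in recursive models is NP-complete. Thm. 4 gives the exact number of worlds at which hardness begins for conjunctions in a given diagram. The second level in Thm. 6 arises because the split that explains an independence may change with the conditioning value, and finding it can amount to finding a satisfying assignment.
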